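# Coordinating Double Integrator Robots with a Fixed Passing Order: Tight Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies how well the minimum time coordination of double integrator robots on specified paths can be approximated once the order of passage through every collision zone is fixed. Peng and Akella made this problem convex by requiring that robots be able to stop within every path segment. We show that this requirement costs a factor of at most $\sqrt D+1$, where $D$ is the largest number of segments on a chain of precedence constraints. We then prove that a factor $c\sqrt D$ is NP-hard to achieve, for an absolute constant $c>0$.**

**When the sequence of all zone entries and exits is also given, we obtain an $O(N^{1/3})$-approximation for $N$ collision zones by linear programming, with no stopping requirement. The exponent is optimal: with or without the sequence, the factors $N^{1/3-\epsilon}$ and $n^{1-\epsilon}$ are NP-hard for $n$ robots. The lower bounds hold for identical velocity and acceleration limits and polynomially bounded data. The last two carry over to minimum time trajectories through a given sequence of boxes, when the dimension is part of the input.**

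## I. INTRODUCTION

This paper concerns the minimum time coordination of robots with bounded velocity and acceleration along specified paths, as in guided vehicle fleets, workcells, and road intersections. The task has a discrete part, deciding which robot goes first in each collision zone, and a continuous part, finding the velocity profiles. Without acceleration bounds, the continuous part is a longest path computation. Branch-and-bound solvers and priority-based planners must solve it with those bounds present.

Peng and Akella [10] formulated the task as a mixed integer nonlinear program (MINLP). They proved that the minimum traversal time of a segment is convex in its endpoint velocities. They removed the nonconvex maximum traversal time by requiring that robots be able to stop within segments. Their solutions are globally optimal among the schedules that meet this requirement. It is natural to ask how much the requirement loses, and whether a better formulation could lose less.

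We answer both questions for robots that start and finish at rest.

1. *Given the passing order*, the best polynomial time approximation factor for precedence depth $D$ is $\Theta(\sqrt D)$, unless P = NP. The convex model MINLP-I of [10] attains it.
2. *Given the sequence of all zone entries and exits*, a polynomial time algorithm achieves the factor $O(N^{1/3})$. The exponent cannot be lowered unless P = NP.

Thus inertia makes coordination hard to approximate within polynomial factors even after every ordering decision has been made.

The algorithm rests on one observation. Up to a constant slowdown, feasibility is described by conditions on traversal times that are preserved by addition, although not by averaging. We can therefore add up a small number of linear programming solutions. The lower bound shows that substantially reducing this number is as hard as finding sparse solutions of linear equations.

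Section II discusses related work and Section III states the problem. Section IV describes feasible traversal times, and Section V gives the algorithms. Section VI proves a lemma on sparse solutions, which Section VII uses for the lower bounds.

## II. RELATED WORK

*Multiple Robot Coordination:* O'Donnell and Lozano-Pérez [9] introduced path coordination for two robots. Choosing a feasible passing order is NP-complete even in restricted settings without dynamics [1]. For a fixed order and no acceleration bounds, a greedy schedule is optimal (Ghrist and LaValle [4]). Grégoire, Bonnabel, and de La Fortelle [5] single out the case of fixed priorities with dynamics constraints. They give a safe planner for it, without a bound on suboptimality. Mixed integer formulations with dynamics appear in [2], [10], [11]. We know of no earlier matching upper and lower bounds on the approximation factor for a fixed order.

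*Trajectory Planning:* Marcucci et al. [8] study minimum time motion through a given sequence of convex sets under velocity and acceleration limits. Their method is complete but has no approximation guarantee. Corollary 7.4 limits the guarantees that are possible. The refinement step in our Lemma 5.2 is a form of bound tightening from global optimization [12].

*Sparse Solutions:* Inapproximability of sparse solutions of linear systems is classical [3]. Hair and Sahai [7] recently proved a nearly linear gap for exact homogeneous systems over every field, using tables of local labels and nearly lossless evaluation maps. Robots enforce equations only approximately, so we need a nonnegative version that tolerates errors. We prove one from the expanders of Guruswami, Umans, and Vadhan [6] and the consistency equations of Sherali and Adams [13]. Umans [15] earlier used dispersers to obtain hardness gaps.

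## III. COORDINATION PROBLEM REVIEW

We use the model of [10]. Robot $\mathcal A_i$, $i=1,\dots,n$, has position $x_i(t)$ along its path, with $0\le\dot x_i\le v_i$ and $|\ddot x_i|\le a_i$. It starts and finishes at rest.

There are $N$ *collision zones*, each a pair of intervals interior to the paths of two robots. We may assume that every robot has a zone. The endpoints of the intervals cut the paths into *segments*. An *event* is a robot together with one of these endpoints, so there are at most $4N$ events. We add a common start event and a common finish event.

A *schedule* consists of the motions and, for each event, a time at which the robot is at that point. The start has time $0$, and the time of the finish is the completion time. A *passing order* names the first robot in each zone. That robot must exit no later than the other enters. This amounts to fixing all binary variables of the MINLP.

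The *precedence graph* on the events has an arc for each segment and, for each zone, an arc from the first robot's exit to the second robot's entry. We assume it is acyclic; a cycle containing a segment would be a deadlock. Its *depth* $D$ is the largest number of segments on a directed path. We consider two problems with rational data.

- **Fixed passing order (FPO):** minimize the completion time for a given passing order.
- **Fixed event sequence (FES):** do the same, with event times nondecreasing along a given topological order of the precedence graph.

We write $T^*$ for the optimum. A segment of length $S$ can be traversed from rest to rest in any time that is at least

$$S/v_i+2\sqrt{S/a_i}.\tag{1}$$

## IV. PROPERTIES OF FEASIBLE TRAVERSAL TIMES

We first eliminate the endpoint velocities, at the price of a constant factor. Consider consecutive segments of one robot with limits $v,a$. Segment $k$ has length $S_k$, traversal time $\tau_k$, mean speed $u_k=S_k/\tau_k$, and *pace* $\pi_k=1/u_k$. For adjacent segments put $G_{kl}=2a(S_k+S_l)$. We use the conditions

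$$u_k\le v,\qquad |u_k^2-u_l^2|\le G_{kl}\quad\text{for adjacent }k,l,\tag{2}$$

$$u_k^2\le 2aS_k\quad\text{for the first and last segments.}\tag{3}$$

*Lemma 4.1:* Every feasible motion satisfies (2). Conversely, if (2) holds, there is a feasible motion over these segments with traversal times $5\tau_k$ and speed at most $\max_k u_k$. If (3) also holds, it can start and finish at rest.

*Proof:* The squared speed changes by at most $2a$ per unit length, and the speed equals $u_k$ somewhere on segment $k$. This gives (2).

For the converse, assign to each inner endpoint the mean speed of the shorter adjacent segment. At the two outer endpoints use the segment's own mean speed, or zero if (3) holds. Now take a segment with length $S$, mean speed $u$, and assigned end speeds $v_s,v_e$. Both $v_s^2$ and $v_e^2$ are within $4aS$ of $u^2$.

Accelerate uniformly from $v_s$ to a speed $c$ over the first third, cruise over the second, and accelerate uniformly to $v_e$ over the last. This takes time

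$$\tau(c)=\frac S3\left(\frac2{v_s+c}+\frac1c+\frac2{v_e+c}\right).$$

For $c=2u-\min(u,v_s,v_e)$ we have $\tau(c)\le S/u$ and $c^2\le u^2+12aS$. For $c^2=\max(0,u^2-4aS)$ we have $\tau(c)\ge S/u$. Indeed, either $\tau(c)=\infty$, or the squared speed averaged over distance is at most $u^2$ and Jensen's inequality applies.

Some intermediate $c$ therefore gives $\tau(c)=S/u$. The acceleration is at most $16aS/(2S/3)=24a$, and the speed is at most $2\max_ku_k$. Slow this motion down by a factor of 5. ■

Define $g_{kl}(\pi)=\sqrt{1+G_{kl}\pi^2}-1$. The second part of (2) says that, for every ordered pair of adjacent segments,

$$\pi_l\le\bigl(1+g_{kl}(\pi_l)\bigr)\pi_k.\tag{4}$$

The function $g_{kl}$ is increasing and convex, and it vanishes at zero. Hence $g_{kl}(2\pi)\ge2g_{kl}(\pi)$.

## V. FINDING AN APPROXIMATELY OPTIMAL SCHEDULE

### A. The Cost of the Stopping Assumption

MINLP-I of [10] requires $v_s^2+v_e^2\le2a_iS$ on every segment. For a fixed passing order it is a convex program.

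*Theorem 5.1: (Approximability Result I):* For FPO, the optimum of MINLP-I is at most $(\sqrt D+1)T^*$. A longest path computation gives a schedule within this bound.

*Proof:* Stop at every event, allow time (1) for each segment, and schedule events as early as possible. This is feasible for MINLP-I. Its completion time is the sum of (1) along some directed path.

In an optimal schedule, the segments of that path occupy nonoverlapping time intervals, and $\dot x_i(t)\le a_i\min(t,T^*-t)$. Hence $\sum S/v_i\le T^*$ and $\sum S/a_i\le (T^*)^2/4$. By Cauchy–Schwarz, the sum of (1) is at most $T^*+\sqrt D\,T^*$. ■

### B. Scheduling a Block of Events

We turn to FES. Suppose for now that we know a number $U$ with $T^*\le U\le2T^*$. Replace $v_i$ by $\min(v_i,a_iU)$, which leaves every optimal schedule feasible.

A *block* consists of $m$ consecutive events of the sequence, other than the start and finish. Its segments are those incident to its events. For each robot involved, these segments are consecutive. They have one outer endpoint earlier than the block and one later.

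A *block timing* assigns times to the block's events and the outer endpoints so that:

- the block's events are in order, with the first at time $0$;
- earlier outer endpoints have times at most $0$;
- later outer endpoints have times at least the *span*, which is the time of the block's last event;
- (2) holds on the block's segments.

An optimal schedule induces a block timing with all times in $[-U,U]$. Let $B^*$ be its span.

*Lemma 5.2:* In polynomial time we can find $B\le\max(2B^*,U/N)$ and a block timing with span at most $4mB$, in which every pace of $\mathcal A_i$ is at least $4m/v_i$.

*Proof:* Fix a trial value $B$. Call a block timing *admissible* if its span is at most $B$ and its times lie in $[-U,U]$.

There are $2m$ ordered pairs $(k,l)$ of adjacent segments. Keep a rational $\lambda_{kl}$ for each, initially at least $g_{kl}(2U/S_l)$. Let $\mathcal P$ be the polytope obtained from the definition of admissibility by replacing (4) with

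$$\pi_l\le(1+\lambda_{kl})\pi_k.\tag{5}$$

Initially $\mathcal P$ contains every admissible timing.

For each pair, find $z^{kl}\in\mathcal P$ maximizing $\pi_l$. If $g_{kl}(\pi_l(z^{kl}))\le\lambda_{kl}/2$ for some pair, halve $\lambda_{kl}$ and repeat. Every admissible timing satisfies (4) and has $\pi_l\le\pi_l(z^{kl})$, so it remains in $\mathcal P$. Since $\lambda_{kl}$ never falls below $g_{kl}(1/v_i)$, there are polynomially many iterations.

If $\mathcal P$ is nonempty at termination, put

$$z=2\sum_{(k,l)}z^{kl}.$$

The order constraints and (5) are homogeneous, so $z$ satisfies them. Moreover,

$$g_{kl}(\pi_l(z))\ge2g_{kl}(\pi_l(z^{kl}))>\lambda_{kl}.$$

Thus (5) implies (4) for $z$. Its span is at most $4mB$ and its paces are at least $4m/v_i$.

Try $B=2^jU/N$ for $j=0,1,\dots$, up to $2U$, and take the first success. Every $B\ge B^*$ succeeds. ■

### C. Joining the Blocks

The factor $m$ lost in Lemma 5.2 also lowers the speeds by a factor $m$. This makes it inexpensive to stop between blocks.

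*Theorem 5.3: (Approximability Result II):* FES has a polynomial time $O(N^{1/3})$-approximation algorithm.

*Proof:* Cut the sequence into $L=O(N/m)$ blocks of $m=\lceil N^{1/3}\rceil$ events. Apply Lemma 5.2 to each block $b$, obtaining $B_b$. If the last block has only $m'<m$ events, multiply its timing by $m/m'$. The optimal spans sum to at most $T^*$, so $\sum_bB_b=O(U)$.

1) *Stopping each block.* Lemma 4.1 gives motions $x_i$ that pass the block's events in order during a common window $[0,Y]$, where $Y\le20mB_b$. Their speeds are at most $a_iU/m$.

Let $\phi$ move from $0$ to $Y$, from rest to rest, with $0\le\dot\phi\le1/2$ and $|\ddot\phi|\le m/(2U)$. The motions $x_i\circ\phi$ have acceleration at most $a_i/4+a_i/2$. By (1), they need time at most

$$40mB_b+13\sqrt{UB_b}.\tag{6}$$

Each robot of the block now starts at rest in its first block segment and finishes at rest in its last. We retain only the resulting event times.

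2) *Inserting pauses.* Treat the start and finish as blocks of their own. Call a segment *crossing* if its endpoints lie in different blocks. Place the blocks in order, each as early as possible subject to giving every crossing segment time at least $S/v_i+\sqrt{S/a_i}$.

To bound the added time, let $\Delta_b$ be the time in an optimal schedule from the first event of block $b$ to the last event of block $b+1$. Then $\sum_b\Delta_b\le2T^*$. A segment crossing from $b$ to $b'$ satisfies

$$S/v_i\le\Delta_b+\dots+\Delta_{b'-1},\qquad S/a_i\le US/v_i.$$

A pause of $\Delta_b+\sqrt{U\Delta_b}$ after each block would therefore suffice. By (6) and Cauchy–Schwarz, the total time is

$$O\bigl((m+\sqrt L)U\bigr)=O(N^{1/3}T^*).$$

3) *Feasibility.* All mean speeds are at most $v_i$. Every crossing segment $l$ has $u_l^2\le a_iS_l$. This gives (3), and it gives (2) for two adjacent crossing segments.

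Two adjacent noncrossing segments were traversed by one feasible motion in step 1, so they satisfy (2). If a noncrossing segment $k$ is adjacent to a crossing segment $l$, that motion was at rest somewhere in $l$. Hence $u_k^2$ and $u_l^2$ both lie in $[0,G_{kl}]$, and (2) holds again. Lemma 4.1 now gives a schedule with all event times multiplied by 5.

4) *Computation.* The proof of Theorem 5.1, with arcs added for the sequence, estimates $T^*$ within $O(\sqrt N)$. We try $O(\log N)$ values of $U$ and keep the best result. Every run that completes is feasible.

Computing the event times requires only linear programming and square roots. Doubling these times leaves slack $2^{-\mathrm{poly}}$ in (2) and (3), measured in the input length. They can therefore be rounded, in order, to rationals of polynomial length before the final use of Lemma 4.1. ■

## VI. SPARSE SOLUTIONS OF LINEAR EQUATIONS

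The *size* $M$ of a linear system is its number of variables plus its number of nonzero coefficients.

*Lemma 6.1:* Fix $\epsilon>0$. From a 3-CNF formula one can compute in polynomial time a system of equations with coefficients in $\{0,\pm1\}$ and right sides in $\{0,1\}$, integers $w\le M$ and $K\in[M^{1-\epsilon},M]$, and a tolerance $\eta\ge M^{-O(1)}$, such that:

1. If the formula is satisfiable, the system has a 0/1 solution with exactly $w$ ones.
2. Otherwise, every $y\ge0$ that satisfies each equation within $\eta$ has more than $Kw$ positive entries.

By padding, $K$ can be made to exceed any given constant.

We use the following published result.

*Theorem 6.2:* [6] Let $E$ be irreducible of degree $s$ over $\mathbb F_q$. For a polynomial $p$ of degree less than $s$ and $\sigma\in\mathbb F_q$, put

$$f_\sigma(p)=\bigl((p^{h^j}\bmod E)(\sigma)\bigr)_{j=0}^{r-1}.$$

Every set $A$ of at most $h^r$ such polynomials satisfies

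$$\sum_\sigma|f_\sigma(A)|\ge\bigl(q-(s-1)(h-1)r\bigr)|A|.$$

Let $r$ be a large constant. Pad the formula to have $s$ variables and at most $s$ clauses, where $s\ge r$ is a large power of two. Set

$$h=s^r,\qquad q=s^{r+7},\qquad R=h^r/4,\qquad\gamma=s^{-5}.$$

The polynomial $E$ can be found in polynomial time [14]. Identify $\mathbb F_2^s$ with the polynomials having 0/1 coefficients. Since $h$ and $q$ are powers of two, each $f_\sigma$ is additive. Theorem 6.2 gives

$$\mathbb E_\sigma|f_\sigma(A)|\ge(1-\gamma)|A|\quad\text{whenever }|A|\le4R.\tag{7}$$

*Lemma 6.3:* Let $X$ be a random vector in $\mathbb F_2^s$. Suppose that for every $\sigma$ there is a set $V_\sigma$ of size at most $R$ with $\Pr[f_\sigma(X)\notin V_\sigma]\le e$. Then for some $\sigma$ and some map $d$, we have $\Pr[d(f_\sigma(X))\ne X]\le2e+\gamma$.

*Proof:* Let $A$ consist of the vectors $x$ with $f_\sigma(x)\in V_\sigma$ for at least half of the $\sigma$. By Markov's inequality, $\Pr[X\notin A]\le2e$. A subset of $A$ of size $4R$ would have mean image size at most $R+2R$, contrary to (7). Thus $|A|<4R$.

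Order $A$ by decreasing probabilities $p_1\ge p_2\ge\cdots$, with $p_{|A|+1}=0$. Let $A_k$ be its first $k$ elements, and let $d$ return the first preimage in $A$. The success probability is

$$\sum_k(p_k-p_{k+1})\,|f_\sigma(A_k)|.$$

By (7), its mean over $\sigma$ is at least $(1-\gamma)\Pr[X\in A]$. ■

*Proof of Lemma 6.1:*

1) *The system.* Arrange the indices $1,\dots,s$ in a binary tree of dyadic intervals. Introduce a *word* $W(I,\sigma)\in\mathbb F_q^r$ for each interval $I$ and each $\sigma$. The words and the formula's bits $x_i$ are called *cells*. The *rules* are the clauses and the identities

$$W(\{i\},\sigma)=x_if_\sigma(\mathbf e_i),\qquad W(I,\sigma)=W(I',\sigma)+W(I'',\sigma),$$

where $\mathbf e_i$ is a unit vector and $I',I''$ are the halves of $I$.

There is a variable $y_\alpha$ for each assignment $\alpha$ of values to at most $r$ cells. The equations are $y_\emptyset=1$, $y_\alpha=0$ whenever $\alpha$ violates a rule, and

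$$y_\alpha=\sum_b y_{\alpha\cup\{c\mapsto b\}}$$

for each $|\alpha|<r$ and each cell $c$ not assigned by $\alpha$.

Let $w$ be the number of sets of at most $r$ cells. Then $w=s^{O(r^2)}$ and $M=s^{r^3+O(r^2)}$. A satisfying assignment determines all cells, and its restrictions give a solution with $w$ ones.

Put $\beta=(\gamma/4)^r/(2M)$ and $\eta=\gamma\beta/(100M)$. Suppose the formula is unsatisfiable and $y\ge0$ satisfies the equations within $\eta$.

2) *Some word is spread out.* Fix $\alpha$ with $|\alpha|\le r-5$ and $y_\alpha\ge\beta$. For a set $Z$ of at most five cells, the extensions of $\alpha$ to $Z$ have total weight within $5M\eta$ of $y_\alpha$. Normalizing gives a distribution on the values of $Z$. The distributions of nested sets agree within total variation $\gamma$, and each rule fails with probability at most $\gamma$.

We claim that some word has probability more than $\gamma$ outside its $R$ most likely values. Suppose not. For each interval $I$ of height $j$, we construct a vector $X_I$ supported on $I$ that is a function of a single cell and satisfies

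$$\Pr[W(I,\sigma)\ne f_\sigma(X_I)]\le e_j,\qquad\Pr[x_i\ne(X_I)_i]\le e_j$$

for all $\sigma$ and all $i\in I$. Each comparison below involves at most five cells, and passing between distributions costs $O(\gamma)$.

At a leaf take $X_I=x_i\mathbf e_i$, so $e_0=O(\gamma)$. At height $j+1$, put $X=X_{I'}+X_{I''}$. This is a function of two cells. By additivity, for every $\sigma$,

$$\Pr[W(I,\sigma)\ne f_\sigma(X)]\le2e_j+O(\gamma).$$

Since the words are concentrated, Lemma 6.3 applies to $X$ with $e=2e_j+O(\gamma)$. With the resulting $\sigma$ and $d$, set $X_I=d(W(I,\sigma))$, putting zeros outside $I$. Then $\Pr[X_I\ne X]\le6e_j+O(\gamma)$, so we may take $e_{j+1}=8e_j+O(\gamma)$.

At the root the error is $O(s^3\gamma)$. The root vector violates some clause with probability $O(s^4\gamma)<1$. This contradicts unsatisfiability and proves the claim.

3) *Counting.* Extend such an $\alpha$ by each value of its spread word outside the $R$ most likely. These extensions have total weight at least $\gamma y_\alpha/2$, and each has weight at most $2y_\alpha/R$.

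Start from $\emptyset$ and repeat this $r-4$ times, discarding assignments of weight below $\beta$ before each step. Different branches give different assignments. Each step discards weight at most $M\beta$. By induction, after $k$ steps the total weight is at least $(\gamma/4)^k/2$, and each weight is at most $2(2/R)^k$.

Hence $y$ has at least $(\gamma R/8)^{r-4}/4$ positive entries. Take

$$K=\left\lfloor(\gamma R/8)^{r-4}/(5w)\right\rfloor=s^{r^3-O(r^2)},$$

with $r$ large in terms of $\epsilon$. ■

## VII. HARDNESS OF COORDINATION

We encode the system of Lemma 6.1 in event times. Robots with small acceleration limits enforce linear equations. Other robots allow a variable to be significantly positive only if they slow down. A dense solution then forces one robot, the *pacer*, to move slowly. We repeat this $L$ times along the pacer's path, where $1\le L\le K^2/3600$.

### A. Instants and Workers

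Put $\mu=1/M$, $H=\lceil21M/\eta\rceil$, and $\theta=1/H$. One *round* has a collection of *instants*. A 0/1 solution $y$ with $w$ ones gives each instant $X$ an intended time $\xi(X)$.

*Registers.* Variable $j$ has three instants $A_j,B_j,C_j$, with intended times

$$o_j-y_j-\mu,\qquad o_j,\qquad o_j+y_j+\theta\mu.$$

Append the budget equation $\sum_jy_j=w$. An equation with $k$ terms has instants $P_0,\dots,P_k$. The intended time of $P_l$ is its own offset plus the sum of the first $l$ terms. All offsets, including the $o_j$, are distinct multiples of $4M$ of size $O(M^2)$. We call these instants *registers*.

Read $y_j$ from $C_j$ in the original equations, and from $A_j$ in the budget equation. The system then becomes a list of:

- *pins* $\xi(X)=c$, for every $B_j$ and the first and last register of each equation;
- $M$ *additions* $\xi(X)+\xi(Y)-\xi(Z)=c$, where $X$ is some $A_j$ or $C_j$, and $\{Y,Z\}=\{P_{l-1},P_l\}$.

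Let $\Xi=O(M^2)$ be an integer bounding these constants and all intended register times in absolute value. Let $Q$ be a sufficiently large constant multiple of $M\Xi$, and put $\Omega=4MQ$. Add instants $I_-$ and $I_+$, with intended times $-\Omega$ and $\Omega$.

*Workers.* A *worker* is a robot with two or three *marks* on its path in each round. Each mark is assigned to an instant. Mark positions are given up to translation. Workers other than the switches and the pacer below are called *rulers*.

1. Each pin $\xi(X)=c$ has a ruler with instants $(I_-,X,I_+)$ and marks $(-\Omega,c,\Omega)$.
2. For addition $e\in\{1,\dots,M\}$, put $Q_e=(2M+e)Q$ and create instants $F,F',G,G'$. Pin $F$ at $-Q_e$ and $F'$ at $(c-Q_e)/2$. Add a ruler with instants $(F,G,X)$ and marks $(-Q_e,-Q_e/2,0)$. Add rulers with instants $(G,G',Y)$ and $(F',G',Z)$, both with marks $(-Q_e/2,-Q_e/3,0)$.
3. Each register $X$ has a ruler with instants $(X,I_+)$ and marks $(0,\Omega)$.
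4. Each variable has a *switch* with instants $(A_j,B_j,C_j)$ and marks $(0,H,H+1)$.
5. The pacer has instants $(I_-,I_+)$ and marks $(-\Omega,\Omega)$.

At constant speeds, the three rulers in item 2 express

$$2\xi(G)=\xi(F)+\xi(X),\qquad3\xi(G')=2\xi(G)+\xi(Y)=2\xi(F')+\xi(Z).\tag{8}$$

Given the pins, these equations are solvable exactly when the addition holds. They define the intended times of $G$ and $G'$.

### B. Collision Zones and Dynamics

Give every switch the index $b=1$. Give the other workers distinct indices $b=2,\dots,J$, where $J=O(M)$. Put $\rho=\theta\mu/(8\Omega)$ and $\delta=\rho/(2J+1)$. Around each mark $x$ of a worker with index $b$, place an *approach interval* and a *departure interval*,

$$[x-(2b+1)\delta,\;x-2b\delta],\qquad[x+2b\delta,\;x+(2b+1)\delta].$$

Each instant has one more robot, its *gate*, which travels distance 5 per round. Each mark of the instant creates two zones:

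- The approach interval is paired with the gate's interval $[1,2]$, and the worker goes first.
- The departure interval is paired with the gate's interval $[3,4]$, and the gate goes first.

In any schedule, let $t(X)$ be the time of the event at position 2 of the gate of $X$. The passing order gives, for each worker with a mark $x$ assigned to $X$,

$$x_i(t)\le x+\rho\ \text{ for }t\le t(X),\qquad x_i(t)\ge x-\rho\ \text{ for }t\ge t(X).\tag{9}$$

Rulers have acceleration limit $a_R=\theta/(2\Omega^3K^2)$. Switches have limit $5H$, and gates have limit $5(MH/\delta)^2$. Put

$$\Gamma=2/a_R+(MH)^2,\qquad\Lambda=10(\Omega+\Gamma).$$

In each round, a ruler or switch has length $\Gamma+1$ before its first mark and after its last. Its full path consists of $L$ such rounds, as does a gate's.

The pacer has acceleration limit $1/(L\Lambda)$. Its path has $L$ consecutive stretches of length $\Lambda$, with one round's marks centered in each. It has a further length $L\Lambda/2$ at each end. Finally, set $v_i=L\Lambda a_i$ for every robot.

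### C. The Gap in Completion Time

*Lemma 7.1:* One can compute an event sequence such that, if the formula is satisfiable, some schedule follows it and completes in time $3L\Lambda$.

*Proof:* The pacer accelerates to speed 1, cruises over the $L$ stretches, and brakes. This takes time $3L\Lambda$. In each round, measure time from its passage through the center of the stretch. We make every worker pass its marks at their intended times.

Each ruler moves at constant speed from one unit before its first mark to one unit after its last. Its pace is $1+O(\Xi/Q)$, which is within $1/(10J)$ of 1 by the choice of $Q$. A switch with $y_j=0$ does the same at speed $MH$.

A switch with $y_j=1$ has speed 1 within $3\delta$ of its marks, and on the unit lengths before and after them. Between these neighborhoods it must cover a distance $S$ in a time $\tau\ge0.9$. It uses acceleration $4(S-\tau)/\tau^2$ for half of that time and the opposite acceleration for the other half. The magnitude is at most $5H$. Its speed stays positive, since $S>\tau$ on the first part and $\tau-S=\theta\mu$ on the second.

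Rulers and switches start and stop by uniform acceleration over the lengths $\Gamma$. This respects their limits and takes time at most $4\Gamma$, so consecutive rounds do not interfere. Each gate moves from rest to rest within time $\delta/(MH)$ of its instant. The speed limits hold because no robot accelerates for longer than $L\Lambda$ between stops.

It remains to see that the event order does not depend on $y$. The order of the registers is fixed by their offsets and by $A_j<B_j<C_j$. The instants of addition $e$ lie within $\Xi$ of $-Q_e$, $-Q_e/2$, or $-Q_e/3$. Over all $e$, these points are at least $Q/3$ apart. Only $F'$ and $G$ share a point, and

$$\xi(G)-\xi(F')=\bigl(\xi(Z)-\xi(Y)\bigr)/2$$

has its sign fixed by the offsets. Thus the instants have a fixed order and are at least $\theta\mu>4\rho$ apart.

Each event occurs within time $2\rho$ of its instant. Around an instant, the approach events come in decreasing order of index, then the gate's events, then the departure events in increasing order of index. For $b\ge2$ this follows from the bound on paces. There is at most one switch at the instant, and its events are between $2\delta/(MH)$ and $3\delta$ away in time. ■

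*Lemma 7.2:* If the formula is unsatisfiable, every schedule that respects the passing order takes time more than $L^{3/2}\Lambda/5$.

*Proof:* We use only (9) and the acceleration limits. Fix a round. By (9), the instants of each worker occur in the order of its marks. The workers in items 1–4 therefore force all instants to lie between $t(I_-)$ and $t(I_+)$.

Rescale the actual times affinely to numbers $\xi(X)$ with $\xi(I_\pm)=\pm\Omega$. The time scale is

$$\kappa=\frac{t(I_+)-t(I_-)}{2\Omega}.$$

We first show that $\kappa>K/30$. Suppose otherwise.

1) *Rulers.* Take a ruler with marks $m_1<m_2<m_3$ and instant times $t_1<t_2<t_3$. Linear interpolation of its position has error at most $a_R(t_3-t_1)^2/8$. Since $m_3-m_1\ge1$,

$$\left|\frac{t_2-t_1}{t_3-t_1}-\frac{m_2-m_1}{m_3-m_1}\right|\le2\rho+\frac{a_R\Omega^2K^2}2\le\frac\theta{2\Omega}.$$

The rescaled time of its middle instant is therefore within $\theta$ of the value given by constant speed. Each pin holds within $\theta$. By (8), each addition holds within $11\theta$.

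Put $p_j=\xi(B_j)-\xi(A_j)$ and $q_j=\xi(C_j)-\xi(B_j)$. Both are positive. Summing the additions along each equation shows that $(q_j)$ satisfies the original system within $15M\theta$. The budget equation gives

$$\sum_jp_j\le w+1+14M\theta\le3w.\tag{10}$$

2) *Switches.* Call $j$ *slow* if $\kappa p_j>1/10$. By (10), at most $30\kappa w\le Kw$ indices are slow.

Suppose $j$ is not slow. At some time between $t(A_j)$ and $t(B_j)$, its switch has speed

$$V\ge\frac{H-2\rho}{\kappa p_j}\ge9H.$$

For time $1/10$ after $t(B_j)$, its speed remains at least $V-H\ge8V/9$. This carries it more than $\rho$ past its last mark. By (9),

$$\kappa q_j\le\frac{9(1+2\rho)}{8V}\le2\theta\kappa p_j.$$

Now set $y_j=q_j$ for slow indices and $y_j=0$ otherwise. The removed entries sum to at most $6\theta w\le6\theta M$. Thus $y\ge0$ satisfies the system within $21M\theta\le\eta$ and has at most $Kw$ positive entries. This contradicts Lemma 6.1.

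3) *The pacer.* In every round, at some time between $t(I_-)$ and $t(I_+)$, the pacer has velocity at most $2/\kappa<60/K\le1/\sqrt L$. It is then within $\Omega+\rho\le\Lambda/4$ of the center of its stretch.

During the next $\Lambda\sqrt L/5$ time units it advances at most $\Lambda/5+\Lambda/50$, so it does not reach the end of the stretch. These $L$ time intervals are disjoint and precede the finish. ■

*Theorem 7.3: (Approximability Result III):*

1. For every fixed $D>170^2$, it is NP-hard to approximate FPO within $\sqrt D/170$ on instances of depth at most $D$.
2. For every fixed $\epsilon>0$, it is NP-hard to approximate either FPO or FES within $N^{1/3-\epsilon}$, or within $n^{1-\epsilon}$.

Both statements hold when all robots have the same limits and all data are ratios of integers polynomial in $N$.

*Proof:* Lemmas 7.1 and 7.2 give a gap of more than $\sqrt L/15$ for both problems. The instance has $n=O(M)$ robots and $N=\Theta(LM)$ zones, and its data are polynomially bounded. Dividing all lengths on the path of $\mathcal A_i$ by $a_i$ changes the limits to $a_i=1$ and $v_i=L\Lambda$ without changing any times.

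For statement 1, arrange the instants in eight levels:

$$I_-;\quad F,F';\quad G;\quad G';\quad A_j,P_l;\quad B_j;\quad C_j;\quad I_+.$$

Within a round, each worker visits strictly increasing levels. An event at an instant has one of eight types: two approach events, four gate events, and two departure events. Every arc between such events increases the triple (round, level, type) lexicographically. The depth is therefore at most $64L+1$. Take $L=\lfloor(D-1)/64\rfloor\ge D/128$.

For statement 2, apply Lemma 6.1 with a sufficiently small $\epsilon'$ and take $L=\lfloor K^2/3600\rfloor$. The gap is at least a constant times $K$, while $n=O(K^{1/(1-\epsilon')})$ and $N=O(K^{2+1/(1-\epsilon')})$. ■

*Corollary 7.4:* Consider minimum time rest-to-rest motion through a given sequence of $N$ axis-parallel boxes in $\mathbb R^n$, with $n$ part of the input and with bounds on $\|\dot x\|_\infty$ and $\|\ddot x\|_\infty$. For every fixed $\epsilon>0$, it is NP-hard to approximate within $N^{1/3-\epsilon}$, or within $n^{1-\epsilon}$.

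*Proof:* Between consecutive events of the sequence, each robot lies in a known segment. The products of these segments form a sequence of boxes, with at most four boxes per zone plus one. The motion of Lemma 7.1 follows these boxes. Any trajectory that follows them satisfies (9), even if its coordinates sometimes decrease, so the proof of Lemma 7.2 applies. Rescale the coordinates as in Theorem 7.3. ■

### D. Geometric Realization

The zones above are exactly those of rigid bodies translating along straight lines in $\mathbb R^3$. Let workers move in the $x$ direction and gates in the $y$ direction. Give each zone a site on the line $x=y$, $z=0$, with spacing much larger than all path lengths. At that site, attach one box to the worker and one to the gate, at the same heights. Choose their $x$ widths to sum to the worker's interval length, and their $y$ widths to sum to the gate's. Position them to overlap exactly in the zone.

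Extend each worker's boxes down to a depth reserved for that worker. Join them there by bars parallel to the $x$ axis and a crossbar beyond all sites. Do the same above for the gates, with the axes exchanged. No other collisions are possible.

Statement 2 of Theorem 7.3 also holds for identical cubes in $\mathbb R^3$ if their limits may differ. Use the construction before rescaling, in which every worker interval has length $\delta$. Take cubes of side $\delta/2$, and put the workers on parallel lines one unit apart in a plane. Replace all gates by one cube on a rectilinear path, which crosses that plane vertically at the center of each interval. As in [10], only acceleration along the path is limited.

For each instant in sequence, this cube visits all approach intervals and then all departure intervals. Property (9) holds at a time between the two groups of visits, so Lemma 7.2 is unchanged. With sufficiently large polynomial limits, the cube completes its visits within time $\delta/(MH)$ of the instant, as Lemma 7.1 requires.

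## VIII. CONCLUSION

We have found two approximation thresholds for coordinating double integrator robots, assuming P ≠ NP. For a fixed passing order, the threshold is $\Theta(\sqrt D)$, so the stopping assumption of Peng and Akella gives the best guarantee in terms of depth, up to a constant factor. For a fixed event sequence, the optimal exponent of $N$ is $1/3$.

Several questions remain. When only the passing order is given, our bounds in terms of $N$ alone are $N^{1/3-\epsilon}$ and $O(\sqrt N)$, and we have not closed this gap. Our hard instances are three-dimensional and use polynomially separated length scales. Better guarantees may be possible for identical discs in the plane. It would also be useful to extend the algorithm to general sequences of convex sets and to bounded jerk.
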